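\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\smallskip\emph{#1}:}

\begin{document}

\title{Spurious Minima of the Kernel Risk-Sensitive Loss:\\ Number, Location and Removal under Gaussian Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel risk-sensitive loss (KRSL) was designed to have a better performance surface than correntropy while remaining insensitive to outliers. We determine how far the empirical surface can be improved in terms of its local minima. We consider an FIR system with a fixed number $m$ of taps, $N\to\infty$ samples, white Gaussian input, and i.i.d.\ noise with a continuous, exponentially decaying density. We assume a positivity condition on the mean surface, which holds for Gaussian, Laplace and impulsive Gaussian-mixture noise. For every fixed bandwidth and risk-sensitive parameter, the expected number of spurious local minima is asymptotic to a positive constant times $N^{m-1}$, the same order as for correntropy. For $m\ge2$, the nearest one lies at a distance of order $N/\log N$ from the true weights. Among smooth bounded losses whose score rises and then falls, we give a necessary and sufficient condition for the surface to have a single local minimum with probability tending to one. For power-law tails and $m\ge2$, the loss must approach its ceiling more slowly than $|e|^{-1/m}$. A change of kernel in the KRSL achieves this.
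\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{ounded} cost functions are a standard protection against outliers in signal processing and machine learning. The correntropic loss (C-Loss) is a well-known example \cite{liu}, and its global minimizer has both statistical and worst-case guarantees \cite{feng,bako}. A bounded loss is not convex, however, so its usefulness also depends on the shape of its performance surface. Chen \emph{et al.} \cite{chen} introduced the \emph{kernel risk-sensitive loss} (KRSL) to improve this shape. They showed that the risk-sensitive parameter $\lambda$ enlarges the range of errors over which the loss is convex, and they illustrated the resulting surface for a two-tap FIR system with Gaussian input and noise. Their analysis leaves open whether the surface has other local minima, and whether $\lambda$, or any other design choice, can remove them.

The closest results concern a bounded part of the surface. Loh \cite{loh} analyzed the stationary points of robust regression near the true parameter. Mei, Bai and Montanari \cite{mbm} proved that, with enough samples, there is a unique local minimum in a ball of fixed radius. Zhang \emph{et al.} \cite{zhang} extended this to gross-error models, with the C-Loss as an example. These results allow the dimension to grow, but do not describe the surface outside the ball. Global counts are known in other problems. Reeds \cite{reeds} found a Poisson limit for the false maxima of the Cauchy location likelihood. Kac--Rice formulas \cite{aw} have been applied to kernel density estimates \cite{grs} and to high-dimensional generalized linear models \cite{mbb}. Am\'endola, Engstr\"om and Haase \cite{aeh} built Gaussian mixtures with a mode near every vertex of a hyperplane arrangement.

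In this paper we study the entire surface for the FIR model of \cite{chen}, with $m$ fixed, $N\to\infty$, white Gaussian input, and noise satisfying Assumptions 1 and 2 below. There are three main results.
\begin{enumerate}
\item For all fixed $\lambda$ and bandwidth $\sigma$, the KRSL has on average $(\Lambda+o(1))N^{m-1}$ spurious local minima, with $0<\Lambda<\infty$. Tuning can change the constant but not the exponent.
\item The surface has a single stationary point in a ball of radius proportional to $N/\log N$. For $m\ge2$ this order cannot be improved. In this model, therefore, the restriction to a ball in \cite{mbm,zhang} is necessary, and we find how large the ball may be.
\item Among smooth bounded losses whose score $\psi$ rises and then falls, there is a single local minimum in $\R^m$ with probability tending to one if and only if $r^{1/m-1}\int_0^r t\psi(t)\,dt\to\infty$.
\end{enumerate}
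The main tool is a formula of Kac--Rice type that divides each local minimum among the $m$-element subsets of the samples. It also gives a bound that holds for any regressors in general position. The lower bounds use the idea that an exact fit to $m$ samples can create a local minimum, which is familiar from \cite{aeh} and from elemental fits in robust regression \cite{rl}.

Section II describes the class of losses and its basic properties. Section III contains the counting formula and the three results. Section IV applies them to the choice of parameters and kernel, and Section V concludes. Two longer proofs are in the appendices.

\section{SATURATING LOSSES}

\subsection{Background on the KRSL}

The observations are
\begin{equation}
d(i)=W_0^TX_i+v_i,\qquad X_i=[x(i-m+1),\dots,x(i)]^T,\qquad i=1,\dots,N.
\end{equation}
We use the weight error $w=W_0-W$ as the variable. The performance surface of a loss $\rho$ is
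\begin{equation}
F(w)=\sum_{i=1}^N\rho(e_i(w)),\qquad e_i(w)=v_i+X_i^Tw .
\end{equation}
Up to an additive constant and a factor $N$, the KRSL surface of \cite{chen} corresponds to
\begin{equation}\label{krsl}
\rho(e)=\frac{\exp\big(\lambda(1-\kappa(e))\big)-1}{\lambda}
\end{equation}
with the Gaussian kernel $\kappa(e)=\exp(-e^2/2\sigma^2)$. For $\lambda=0$ we put $\rho=1-\kappa$, which is the C-Loss.

\subsection{Definitions and Assumptions}

A loss $\rho$ with score $\psi=\rho'$ is called \emph{saturating} if it is even, bounded and $C^2$, with $\rho(0)=0$ and $\psi'$ bounded, and if for some $a>0$
\begin{equation}
\psi'(e)>0\quad\text{for }|e|<a,\qquad \psi'(e)<0\quad\text{for }|e|>a .
\end{equation}
It is \emph{fast saturating} if also $|\psi'(e)|\le C(1+|e|)^{-4}$. All losses below are saturating and do not depend on $N$. We write $\psi_*=\psi(a)$ and $\psi'_+=\max(\psi',0)$, and we measure the tail of the loss by
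\begin{equation}\label{g}
g(r)=\frac1r\int_0^r t\,\psi(t)\,dt .
\end{equation}
Let $Z$ be a standard normal variable, independent of the noise, and let $\phi$ be its density.

\head{Assumption 1} The inputs $x(i)$ are i.i.d.\ standard normal. The noises $v_i$ are i.i.d., independent of the input, and have a continuous density $p$ with $p(t)\le Ce^{-2\beta|t|}$ for some $\beta>0$.

\head{Assumption 2} $h(r):=\E[\psi'(v+rZ)]>0$ for all $r\ge0$.

\head{Remark 1} Gaussian integration by parts gives $\nabla\E[\rho(e_i(w))]=h(\|w\|)\,w$. So Assumption 2 says that the mean surface has a nondegenerate minimum at $W_0$ and no other stationary point. For the KRSL, $h(r)=h_G(r^2)/\sigma^2$ in the notation of \cite{chen}. Assumption 2 holds for \emph{every} saturating loss when $v$ is a scale mixture of zero-mean Gaussians, since $\E[\psi'(sZ)]=\E[Z\psi(sZ)]/s>0$ for $s>0$. Both assumptions thus cover the Gaussian, Laplace and impulsive Gaussian-mixture noises of \cite{chen}.

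\smallskip
The letters $c,C$ denote positive constants that depend only on $m$, $\rho$ and $p$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. We write $K_N=\Theta_P(a_N)$ if for each $\eta>0$ there is $L$ such that $\Pr\{a_N/L\le K_N\le La_N\}\ge1-\eta$ for all large $N$.

\subsection{Properties}

\head{Property 1} For all $\lambda\ge0$ and $\sigma>0$, the KRSL is fast saturating.

\head{Proof} Here $\psi(e)=\sigma^{-2}e\,\kappa(e)\exp(\lambda(1-\kappa(e)))$, and
\[
\psi'(e)=\frac{\psi(e)}{e}\Big[1-\frac{e^2}{\sigma^2}\big(1-\lambda\kappa(e)\big)\Big].
\]
On $[0,\infty)$ the subtracted term starts at zero, is strictly increasing once it is positive, and tends to infinity. Hence the bracket has exactly one positive zero. The decay of $\psi'$ is Gaussian.

\head{Property 2} For a saturating loss, $0<\psi\le\psi_*$ on $(0,\infty)$, and both $t\psi(t)$ and $g$ are bounded. For $r$ bounded away from zero, $g(r)\ge c/r$. For $r\ge2a$, $r\psi(r)\le3g(r)$. For a fast saturating loss, $|\psi(e)|\le C(1+|e|)^{-3}$ and $g(r)\asymp1/r$ as $r\to\infty$.

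\head{Proof} The score decreases strictly on $[a,\infty)$, and its limit is zero because $\rho$ is bounded. For $t\ge2a$ we have $t\psi(t)/2\le\int_{t/2}^t\psi\le\rho(\infty)$. The function $rg(r)$ is positive and increasing, and $rg(r)\ge\int_{r/2}^rt\psi(t)\,dt\ge3r^2\psi(r)/8$ for $r\ge2a$. The last claim follows by integrating $\psi'$ from infinity.

\head{Property 3} Under Assumption 1, almost surely any $m$ of the regressors are linearly independent. Moreover, for every unit vector $\theta$ and every set $I$ of at most $m+1$ indices, the covariance matrix of $(X_i^T\theta)_{i\in I}$ has all eigenvalues at least $c$.

\head{Proof} In the determinant of $m$ regressors, the latest input occurs in exactly one entry. Its cofactor is a determinant of the same kind of order $m-1$. By induction the determinant is a nonzero polynomial in the inputs.

The variance of $\sum_{i\in I}\alpha_iX_i^T\theta$ is the squared norm of a convolution of $\alpha$ with $\theta$. It is positive for $\alpha\ne0$, because a product of nonzero polynomials is nonzero. A gap longer than $m$ between successive indices can be shortened to $m$ without changing the covariance. Only finitely many patterns remain, and compactness gives the uniform bound.

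\head{Property 4} Under Assumptions 1 and 2 there is $r_0>0$ such that, with probability tending to one, $F$ has exactly one stationary point $\hat w$ in $\{\|w\|\le r_0\}$. This point is a local minimum, and $\hat w\to0$ in probability.

\head{Proof} The samples in each residue class modulo $m$ are i.i.d. By the uniform law of large numbers, $N^{-1}\nabla^2F$ converges uniformly on the unit ball to a continuous function with value $h(0)I$ at the origin. Hence $N^{-1}\nabla^2F\succeq h(0)I/2$ on a small fixed ball, with probability tending to one. Also $N^{-1}\nabla F(0)\to\E[\psi(v)]\,\E[X_1]=0$. The claim follows from strong convexity.

\smallskip
We fix this $r_0$. A local minimum with $\|w\|>r_0$ is called \emph{spurious}, and $K_N$ denotes the number of spurious minima. The next property controls the radial derivative
\begin{equation}\label{zeta}
w^T\nabla F(w)=\sum_{i=1}^N\zeta_i,\qquad \zeta_i=\psi(e_i)X_i^Tw=\psi(e_i)(e_i-v_i)\ge-\psi_*|v_i| .
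\end{equation}

\head{Property 5} Under Assumptions 1 and 2 there is $s\in(0,\beta/\psi_*]$ such that, for every index set $I$ and every $w$ with $r=\|w\|\ge r_0$,
\begin{equation}\label{mgf}
\E\exp\Big(-s\sum_{i\in I}\zeta_i\Big)\le\exp\big(-c\,|I|\,g(r)\big).
\end{equation}

\head{Proof} For one sample and $0<s\le\beta/\psi_*$,
\[
r\big(1-\E\exp(-s\zeta_i)\big)=\E\int\phi\Big(\frac{u-v}{r}\Big)\Big(1-\exp\big(-s\psi(u)(u-v)\big)\Big)du .
\]
Split the integral at $|u|=1+2|v|$. By dominated convergence, the inner part tends to $\phi(0)A(s)$ as $r\to\infty$, where
\[
A(s)=\E\int_{|u|\le1+2|v|}\Big(1-\exp\big(-s\psi(u)(u-v)\big)\Big)du .
\]
Since $\psi$ is odd, $A(s)/s\to\E\int_{|u|\le1+2|v|}u\psi(u)\,du>0$ as $s\downarrow0$. Fix $s_1$ with $A(s_1)>0$.

In the outer part, $\psi(u)(u-v)\ge u\psi(u)/2\ge0$. Choose $L$ with $\Pr\{|v|\le L\}\ge1/2$. Since $u\psi(u)$ is bounded, the outer part for $s=s_1$ is at least $c\int_{1+2L}^ru\psi(u)\,du$ when $r\ge1+2L$. Adding the two parts gives $\E\exp(-s_1\zeta_i)\le1-cg(r)$ for all $r$ beyond some $r_1$. By Jensen's inequality, such a bound also holds for each smaller positive $s$, with a smaller $c$.

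On $[r_0,r_1]$ we have $\E\zeta_i=r^2h(r)\ge c$, and $\E[\zeta_i^2\exp(\beta|v_i|)]\le C$. Taylor's formula gives $\E\exp(-s\zeta_i)\le1-cs+Cs^2$ there. Thus for some $s_2\le s_1$ we have $\E\exp(-s_2\zeta_i)\le\exp(-cg(r))$ for all $r\ge r_0$. H\"older's inequality over the $m$ residue classes gives \eqref{mgf} with $s=s_2/m$.

\section{LOCAL MINIMA OF THE PERFORMANCE SURFACE}

\subsection{Counting Formula}

Let $S$ be a set of $m$ indices, and let $X_S$ be the matrix with rows $X_j^T$, $j\in S$. Given $w$, we look for the errors on $S$ that would make $w$ stationary. Put
\begin{equation}
b=(b_j)_{j\in S}=-X_S^{-T}\sum_{i\notin S}\psi(e_i(w))X_i .
\end{equation}
If $\|b\|_\infty<\psi_*$, let $\bar e_j$ for $j\in S$ be the unique point of $(-a,a)$ with $\psi(\bar e_j)=b_j$. Let $\bar e_i=e_i(w)$ for $i\notin S$. Then
\begin{equation}\label{stat}
\sum_{i=1}^N\psi(\bar e_i)X_i=0 .
\end{equation}
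Define
\begin{equation}\label{H}
H=\sum_{i=1}^N\psi'(\bar e_i)X_iX_i^T,\qquad H_+=\sum_{i=1}^N\psi'_+(\bar e_i)X_iX_i^T,
\end{equation}
\begin{equation}\label{Q}
Q_S(w)=|\det X_S|\ \prod_{j\in S}p(\bar e_j-X_j^Tw)\ \frac{\det H}{\det H_+}\,\mathbf 1\{H\succ0\},
\end{equation}
and set $Q_S(w)=0$ if $\|b\|_\infty\ge\psi_*$. Since $H\preceq H_+$, the ratio of determinants is at most one when $H\succ0$. Note that $Q_S$ does not involve the noise vector $v_S=(v_j)_{j\in S}$.

\head{Theorem 1 (Counting Formula)} Let $\rho$ be saturating and $N\ge2m$. Let $X_1,\dots,X_N$ be deterministic vectors, any $m$ of which are linearly independent, and let the $v_i$ be i.i.d.\ with a continuous density $p$. Then for every Borel set $A\subset\R^m$,
\begin{equation}\label{count}
\E\,\#\{\text{local minima of }F\text{ in }A\}=\sum_{|S|=m}\int_A\E\,Q_S(w)\,dw .
\end{equation}

\head{Proof} We use the area formula \cite{eg}: if $\Psi$ is a $C^1$ map from an open set $U\subset\R^m$ to $\R^m$ and $f\ge0$ is Borel, then $\int\sum_{w\in\Psi^{-1}(y)}f(w)\,dy=\int_Uf\,|\det D\Psi|\,dw$. In particular, the critical values of $\Psi$ form a null set.

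Fix $S$ and the noises outside $S$. On the open set $U=\{w:\|b\|_\infty<\psi_*\}$ put $\Psi(w)=\bar e_S-X_Sw$. A point $w$ is stationary with $|e_j(w)|<a$ for all $j\in S$ if and only if $w\in U$ and $\Psi(w)=v_S$. At such a point $\bar e_i=e_i(w)$ for all $i$, and $H=\nabla^2F(w)$. Differentiating \eqref{stat} gives $X_S^T\operatorname{diag}(\psi'(\bar e_j))\,D\Psi=-H$, so
\begin{equation}\label{jac}
|\det D\Psi|=\frac{|\det H|}{|\det X_S|\prod_{j\in S}\psi'(\bar e_j)} .
\end{equation}

Now take any local minimum $w$, and form $H$ and $H_+$ from the actual errors. Then $0\preceq H\preceq H_+$. If $H_+$ has a null vector $u\neq0$, then $X_i^Tu=0$ whenever $\psi'(e_i)\ne0$. This can hold for at most $m-1$ indices, so at least $m+1$ errors equal $\pm a$. The corresponding noises then lie in one of finitely many hyperplanes, which has probability zero. Hence almost surely $H_+\succ0$ at every local minimum. By the Cauchy--Binet formula, the weights
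\[
\pi_S(w)=\frac{(\det X_S)^2\prod_{j\in S}\psi'_+(e_j(w))}{\det H_+}
\]
add up to one. If $\pi_S(w)>0$, then $\Psi(w)=v_S$ for that $S$. If in addition $\det H=0$, then $v_S$ is a critical value by \eqref{jac}, which again has probability zero.

So almost surely the local minima are exactly the stationary points with $H\succ0$, and their number in $A$ is
\[
\sum_{|S|=m}\ \sum_{w\in A\cap\Psi^{-1}(v_S)}\pi_S(w)\mathbf 1\{H\succ0\}.
\]
Integrate each term against the density of $v_S$ and apply the area formula. By \eqref{jac}, the integrand becomes $Q_S(w)$. Averaging over the other noises gives \eqref{count}.

\head{Corollary 1} In the setting of Theorem 1, let $p^*(t)=\max_{|u|\le a}p(t+u)$. The expected number of local minima is at most $\binom Nm\big(\int p^*\big)^m$.

\head{Proof} Use $Q_S(w)\le|\det X_S|\prod_{j\in S}p^*(-X_j^Tw)$ and substitute $t=-X_Sw$.

\head{Remark 2} For the KRSL, with noise as in Assumption 1, this bound is attained as $\sigma\to0$ with $N$ and $\lambda$ fixed. Indeed $a\to0$, so $\int p^*\to1$. Take a small fixed ball around the exact fit to any $m$ samples. Then $F$ tends to $(N-m)\rho(\infty)$ at the center, while its minimum on the boundary is at least $(N-m+1)\rho(\infty)-o(1)$.

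\smallskip
We return to Gaussian input. The next two lemmas bound the number of spurious minima from above and below.

\head{Lemma 1} Under Assumptions 1 and 2, for all $S$ and all $w$ with $r=\|w\|\ge r_0$,
\begin{equation}\label{dom}
\E\,Q_S(w)\le Cr^{-m-1}\exp(-cNg(r)).
\end{equation}
Consequently, for $N\ge2m$,
\begin{equation}\label{upper}
\E K_N\le CN^m\int_{r_0}^\infty r^{-2}\exp(-cNg(r))\,dr .
\end{equation}

\head{Proof} Write $w=r\theta$ and $z=X_S\theta$. Call $i\notin S$ \emph{near} if $|i-j|<m$ for some $j\in S$, and \emph{far} otherwise. At least $N-2m^2$ indices are far. If $Q_S(w)\ne0$, multiplying \eqref{stat} by $w^T$ and using \eqref{zeta} gives
\[
0\le\psi_*r\|z\|_1+\psi_*\sum_{\rm near}|v_i|-\sum_{\rm far}\zeta_i .
\]
Also $\prod_{j\in S}p(\bar e_j-rz_j)\le C\exp(-2\beta r\|z\|_1)$. With $s$ from Property 5, it follows that
\[
Q_S(w)\le C\Big[|\det X_S|\exp(-\beta r\|z\|_1)\Big]\Big[\exp\Big(\beta\sum_{\rm near}|v_i|\Big)\Big]\Big[\exp\Big(-s\sum_{\rm far}\zeta_i\Big)\Big].
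\]
The three brackets are independent. The second has bounded mean. The third has mean at most $C\exp(-cNg(r))$.

For the first, use $|\det X_S|\le\|z\|\,\|X_S\|^{m-1}$. By Property 3, $z$ has a bounded density, and given $z$ the entries of $X_S$ are Gaussian with means $O(\|z\|)$ and variances at most one. The mean of the first bracket is therefore at most
\[
C\int_{\R^m}\|z\|(1+\|z\|)^{m-1}\exp(-\beta r\|z\|_1)\,dz\le Cr^{-m-1}.
\]
This proves \eqref{dom}. Theorem 1 applies conditionally on the input by Property 3, and polar coordinates give \eqref{upper}.

\head{Lemma 2} Let Assumption 1 hold, and let $M(r)$ be the number of local minima with $r/2\le\|w\|\le2r$.
\begin{enumerate}
\item[(a)] Let $N$ be large, $N\le r\le N^{m+1}$ and $\nu=N^m/r$. Then
\begin{equation}\label{lower}
\Pr\{M(r)<c\nu\}\le C\Big(\frac1\nu+\frac{\log N}{N}+Ng(r)\Big).
\end{equation}
If $Ng(r)$ is below a suitable positive constant, then also $\Pr\{M(r)\ge1\}\ge c\min(\nu,1)$.
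\item[(b)] If $m\ge2$ and $\rho$ is fast saturating, there is $C_0$ such that $\Pr\{M(C_0N/\log N)\ge1\}\to1$.
\end{enumerate}

\head{Proof} See Appendix A.

\subsection{Number of Spurious Minima}

\head{Theorem 2} Let Assumptions 1 and 2 hold, with $m$ fixed and $N\to\infty$.
\begin{enumerate}
\item[(a)] For every fast saturating loss, and in particular for the KRSL with any $\lambda\ge0$ and $\sigma>0$,
\begin{equation}
\E K_N=(\Lambda+o(1))\,N^{m-1},
\end{equation}
where $\Lambda\in(0,\infty)$ is given by \eqref{Lambda}. If $m\ge2$, then also $K_N=\Theta_P(N^{m-1})$.
\item[(b)] Let $\rho$ be saturating with $g(r)\asymp r^{-\gamma}$ as $r\to\infty$. If $1/m<\gamma\le1$, then $K_N=\Theta_P(N^{m-1/\gamma})$. If $\gamma=1/m$, then $\E K_N$ is bounded and $\liminf\Pr\{K_N\ge1\}>0$.
\end{enumerate}

\head{Proof} For (b), the substitution $u=Nr^{-\gamma}$ in \eqref{upper} gives $\E K_N\le CN^{m-1/\gamma}$, and Markov's inequality gives the upper bound in probability. For the lower bound, apply Lemma 2(a) with $r=(N/\epsilon)^{1/\gamma}$ and a small fixed $\epsilon$. Then $Ng(r)\le C\epsilon$ and $\nu=\epsilon^{1/\gamma}N^{m-1/\gamma}$. If $\gamma>1/m$, the right side of \eqref{lower} is at most $C\epsilon+o(1)$. If $\gamma=1/m$, the second claim of Lemma 2(a) applies.

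The last claim of (a) is the case $\gamma=1$ of (b). The asymptotic formula is proved in Appendix B.

\head{Remark 3} Theorem 1 of \cite{chen} gives a Wiener-like fixed-point equation for the optimal weights. Every stationary point satisfies that equation. For $m\ge2$, its number of solutions therefore grows at least like $N^{m-1}$ in probability, even for Gaussian noise without outliers.

\subsection{Location of Spurious Minima}

\head{Theorem 3} Let Assumptions 1 and 2 hold, let $m$ be fixed, and let $\rho$ be fast saturating. There are $c_1,c_2>0$ such that the following statements hold with probability tending to one.
\begin{enumerate}
\item[(a)] The point $\hat w$ is the only stationary point in the ball $\|w\|\le c_1N/\log N$. The gradient flow converges to $\hat w$ from every point of this ball.
\item[(b)] If $m\ge2$, there is a spurious local minimum with $\|w\|\le c_2N/\log N$.
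\end{enumerate}

\head{Proof} Part (b) is Lemma 2(b). For (a), let $R=c_1N/\log N$. At a fixed $w$ with $r_0\le\|w\|\le R$, Properties 2 and 5 give
\[
\Pr\{w^T\nabla F(w)\le1\}\le C\exp(-cN/R)=CN^{-c/c_1}.
\]
With probability tending to one, $\sum_i(1+\|X_i\|^2)\le N^{3/2}$. For large $N$, the function $w^T\nabla F(w)$ is then $N^3$-Lipschitz on $\|w\|\le N$. The shell $r_0\le\|w\|\le R$ has an $N^{-3}$-net with at most $CN^{4m}$ points. If $c_1$ is small, a union bound shows that $w^T\nabla F(w)>0$ on the whole shell, with probability tending to one.

The shell then contains no stationary point, and the flow cannot leave the ball. All its limit points are stationary, so it converges to $\hat w$ by Property 4.

\head{Remark 4} At radius $r$, about $N/r$ samples have errors in the region where the score is appreciable. They fail to pull the weights inward with probability at most $\exp(-cN/r)$. There are about $r^{m-1}$ distinguishable directions in which this can happen, which explains the scale $N/r\asymp\log N$.

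\subsection{Exact Condition for a Single Minimum}

\head{Theorem 4} Let Assumptions 1 and 2 hold, let $m\ge1$ be fixed, and let $\rho$ be any saturating loss. The probability that $F$ has exactly one local minimum in $\R^m$ tends to one as $N\to\infty$ if and only if
\begin{equation}\label{crit}
\lim_{r\to\infty}r^{1/m-1}\int_0^rt\,\psi(t)\,dt=\infty .
\end{equation}

\head{Proof} By Property 4, we must show that $\Pr\{K_N\ge1\}\to0$ exactly when $r^{1/m}g(r)\to\infty$.

Suppose that \eqref{crit} holds, and fix $L>0$. Then $g(r)\ge Lr^{-1/m}$ beyond some $r_L$, and $g$ is bounded away from zero on $[r_0,r_L]$. With $u=r^{-1/m}$, the bound \eqref{upper} becomes
\[
\E K_N\le o(1)+CN^m\int_0^\infty mu^{m-1}\exp(-cNLu)\,du=o(1)+\frac{C\,m!}{(cL)^m}.
\]
Since $L$ is arbitrary, $\E K_N\to0$.

Suppose that \eqref{crit} fails. Then $r^{1/m}g(r)\le L$ for some $L$ along a sequence $r\to\infty$. Along this sequence put $N=\lfloor\epsilon r^{1/m}\rfloor$, where $\epsilon\le1$ is small and fixed. Eventually $N\le r\le N^{m+1}$, $Ng(r)\le\epsilon L$ and $\nu\ge(\epsilon/2)^m$. By Lemma 2(a), $\Pr\{K_N\ge1\}\ge c(\epsilon/2)^m$ for infinitely many $N$.

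\head{Remark 5} The score $\psi(t)$ is the pull exerted by an outlier of size $t$. Theorem 4 limits how quickly this pull may vanish if the surface is to have a single local minimum. The theorem does not exclude saddle points.

\section{EXAMPLES}

In this section $m\ge2$, Assumption 1 holds, and the noise is a scale mixture of zero-mean Gaussians. Assumption 2 then holds for every loss considered. Table I summarizes the results.

\subsection{Choice of $\lambda$ and $\sigma$}

The surfaces plotted in Fig.~1 of \cite{chen} have $m=2$ and Gaussian input and noise. In that setting, Theorem 2 shows that the number of spurious minima grows linearly with $N$, for the C-Loss and for the KRSL with any fixed parameters. By Theorem 3, these minima leave every fixed plotting window as $N$ grows. They are thus consistent with the local advantages of the KRSL reported there.

\subsection{Choice of the Kernel}

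\head{Corollary 2} In \eqref{krsl}, use the rational quadratic kernel $\kappa(e)=(1+e^2/\sigma^2)^{-\gamma/2}$ with $\gamma>0$. For all $\lambda\ge0$ and $\sigma>0$, the surface has a single local minimum with probability tending to one if and only if $\gamma<1/m$.

\head{Proof} Now $\psi(e)=\gamma e\,\kappa(e)\exp(\lambda(1-\kappa(e)))/(\sigma^2+e^2)$, and
\[
\psi'(e)=\frac{\psi(e)}e\Big[1-\frac{e^2}{\sigma^2+e^2}\big(2+\gamma-\lambda\gamma\kappa(e)\big)\Big].
\]
The subtracted term starts at zero, is strictly increasing once it is positive, and tends to $2+\gamma$. So the loss is saturating, with $\psi(t)\asymp t^{-1-\gamma}$. The function $g(r)$ has order $r^{-\gamma}$ for $\gamma<1$, order $(\log r)/r$ for $\gamma=1$, and order $1/r$ for $\gamma>1$. Apply Theorem 4.

\head{Corollary 3} For every KRSL $\rho$ with Gaussian kernel and all $e_0,\epsilon>0$, there is a saturating loss $\tilde\rho$ that equals $\rho$ on $[-e_0,e_0]$ and satisfies $\sup|\tilde\rho-\rho|\le\epsilon$, such that for every fixed $m$ its surface has a single local minimum with probability tending to one.

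\head{Proof} We may assume $e_0>a$. Let $\chi$ be an odd $C^1$ function that vanishes on $[0,e_0]$ and equals $1/(t\log^2t)$ for $t\ge e_0+2$. It is integrable. Put $\tilde\psi=\psi+\delta\chi$ with $\delta>0$. Since $\psi'$ is bounded away from zero on $[e_0,e_0+2]$, a small $\delta$ gives a saturating loss within $\epsilon$ of $\rho$. Its function $g$ has order $1/\log^2r$, so \eqref{crit} holds for every $m$.

\begin{table}[t]
\centering
\caption{Spurious minima for fixed $m\ge2$ in the setting of Section IV}
\begin{tabular}{ll}
\toprule
Loss (any fixed $\lambda\ge0$ and $\sigma>0$) & Number $K_N$ of spurious minima\\
\midrule
Gaussian kernel (KRSL and C-Loss) & $\Theta_P(N^{m-1})$\\
Rational quadratic kernel, $\gamma>1$ & $\Theta_P(N^{m-1})$\\
Rational quadratic kernel, $1/m<\gamma<1$ & $\Theta_P(N^{m-1/\gamma})$\\
Rational quadratic kernel, $\gamma=1/m$ & bounded mean; nonzero with probability bounded away from zero\\
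Rational quadratic kernel, $\gamma<1/m$ & zero with probability tending to one\\
Loss of Corollary 3 & zero with probability tending to one\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}

For a fixed filter length and under Assumptions 1 and 2, the KRSL and correntropy both have on the order of $N^{m-1}$ spurious minima on average. For $m\ge2$, the nearest one is at a distance of order $N/\log N$. No fixed choice of $\lambda$ and $\sigma$ removes these minima. A change in the tail of the loss does, and \eqref{crit} states exactly how heavy the tail must be within the class of saturating losses. Apart from Theorem 1 and Corollary 1, the results are asymptotic. We have not evaluated $\Lambda$ numerically, and we have not treated filter lengths that grow with $N$.

\appendices

\section{PROOF OF LEMMA 2}

We construct about $r^{m-1}$ disjoint cells. A cell contains a local minimum if some samples fit its center almost exactly and the loss of the other samples varies little across it. Throughout, $N$ and $r$ are large and $\tau=N/r$. The integer $k\ge1$ is chosen at the end, and the constants do not depend on it.

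\head{1) Cells} Let $\mathcal D$ be a maximal $(3/r)$-separated set of unit vectors within distance $1/(2\sqrt m)$ of $[1,\dots,1]^T/\sqrt m$. Then $|\mathcal D|\asymp r^{m-1}$, and all entries of each $\theta\in\mathcal D$ are at least $1/(2\sqrt m)$. Complete each $\theta$ to an orthonormal basis $\theta,\theta_2,\dots,\theta_m$. The cell of $\theta$ consists of the points
\[
w(u)=r(1+u_1)\theta+\sum_{j\ge2}u_j\theta_j,\qquad\|u\|\le1/2 .
\]
These points have norm in $[r/2,2r]$ and make an angle at most $1/r$ with $\theta$. So the cells are disjoint. With
\begin{equation}\label{xi}
\xi_i=[\,rX_i^T\theta,\ X_i^T\theta_2,\dots,X_i^T\theta_m]^T,
\end{equation}
we have $e_i(w(u))=v_i+\xi_{i1}+\xi_i^Tu$.

\head{2) Samples that create a minimum} Let $n=\lfloor N/2m^2\rfloor$. Call the samples with indices $2m,4m,\dots,2m^2n$ \emph{selected}, and divide them into $m$ groups of size $n$. They are independent.

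Fix $v_*\ne0$ with $p(v_*)>0$. Let $\omega_1=[-v_*,0,\dots,0]^T$, and for $j\ge2$ let $\omega_j$ be $\omega_1$ plus the $j$th coordinate vector. These vectors form a basis, so $c_*=\min_{\|u\|=1/2}\max_j|\omega_j^Tu|>0$. Fix $\delta\in(0,c_*/3)$ so small that
\[
\Delta=\rho(c_*-3\delta)-m\rho(3\delta)>0 .
\]
A sample $i$ in group $j$ \emph{hits} $\theta$ if $|v_i-v_*|\le\delta$ and $\|\xi_i-\omega_j\|\le\delta$. This has probability $p_j\asymp1/r$, the same for all $\theta$. A hit implies $|e_i(w(u))-\omega_j^Tu|\le3\delta$ on the cell.

Let $A_\theta$ be the event that every group has at least $k$ hits. On $A_\theta$, call the first $k$ hits in each group \emph{planted}. Their total loss is at most $mk\rho(3\delta)$ at $u=0$, and at least $k\rho(c_*-3\delta)$ when $\|u\|=1/2$. Let $O_i$ be the maximum minus the minimum of $\rho(e_i)$ over the cell, and let $V_\theta$ be the sum of $O_i$ over all samples that are not planted. If $A_\theta$ holds and $V_\theta<k\Delta$, then $F$ is smaller at the center than anywhere on the boundary. The cell then contains a local minimum, and we call it \emph{good}.

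\head{3) The other samples} Condition on $A_\theta$ and on the indices of the planted samples. We claim that under this conditioning
\begin{equation}\label{V}
\E V_\theta\le CNg(r),\qquad\operatorname{Var}V_\theta\le CNg(r).
\end{equation}
The selected samples remain independent. A planted sample has $\|X_i\|\le C$. Every other selected sample is either unconditioned or conditioned not to hit, so its law is at most twice its original law. All inputs and noises outside the selected samples are unaffected.

Take a sample $i$ that is not planted. If it is not selected, at least one of the two end entries of $X_i$ belongs to no selected regressor. Call this entry $x_*$. If it is selected, we pass to its original law at the cost of a factor two and let $x_*$ be any entry. Let $X_i'$ consist of the remaining entries. In both cases $x_*$ is standard normal and independent of $(v_i,X_i')$, and $\E[|v_i|+\|X_i'\|]\le C$.

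Put $y=X_i^T\theta$. The coefficient of $x_*$ in $y$ is at least $1/(2\sqrt m)$. Hence $y$ has a bounded density given $(v_i,X_i')$, and $\|X_i\|\le C(|y|+\|X_i'\|)$. With $B=|v_i|+C\|X_i'\|$, we have on the cell
\[
r|y|/4-B\le|e_i|\le2r|y|+B .
\]
Since $\psi$ decreases beyond $r$, Property 2 gives
\begin{align*}
\E O_i&\le\int_0^r\psi(t)\Pr\{|y|\le4(t+B)/r\}\,dt+\psi(r)\,\E[2r|y|+B]\\
&\le\frac Cr\int_0^r(t+1)\psi(t)\,dt+Cr\psi(r)\le Cg(r).
\end{align*}
This proves the first part of \eqref{V}. The second follows because $0\le O_i\le\rho(\infty)$, and $O_i$ and $O_{i'}$ are conditionally independent when $|i-i'|\ge2m$.

\head{4) Pairs of cells} Let $q_j$ be the probability that group $j$ has at least $k$ hits. Let $T=\sum_{\theta}\mathbf 1_{A_\theta}$ and $\mu=\E T=|\mathcal D|\prod_jq_j$. For $\theta\ne\theta'$ put $D=r\|\theta-\theta'\|\ge3$.

A sample that hits both directions satisfies $|X_i^T\theta|,|X_i^T\theta'|\le C/r$. This pair of variables has density at most $C/\|\theta-\theta'\|$. So a given group contains a double hit with probability at most $C\tau/D$. The numbers of samples that hit only $\theta$ and only $\theta'$ are multinomial counts. The conditional law of the second is stochastically decreasing in the first, so both are at least $k$ with probability at most $q_j^2$. Therefore
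\begin{equation}\label{var}
\operatorname{Var}T\le\mu+\sum_{\theta\ne\theta'}\Big[\prod_{j=1}^m\Big(q_j^2+\frac{C\tau}D\Big)-\prod_{j=1}^mq_j^2\Big].
\end{equation}
For fixed $\theta$, at most $CL^{m-1}$ directions $\theta'$ have $D\le L$. Summing over dyadic ranges gives
\begin{equation}\label{sums}
\sum_{\theta'\ne\theta}D^{-l}\le Cr^{m-1-l}\log r\quad(1\le l<m),\qquad\sum_{\theta'\ne\theta}D^{-m}\le C .
\end{equation}
Let $T'$ be the number of good cells, so that $T'\le T$ and $T'\le M(r)$. Let $\eta=\max_\theta\Pr\{V_\theta\ge k\Delta\mid A_\theta\}$. Then $\E[T-T']\le\eta\mu$. The inequalities of Chebyshev and Markov give
\begin{equation}\label{good}
\Pr\{T'<\mu/4\}\le4\operatorname{Var}T/\mu^2+4\eta .
\end{equation}

\head{5) Proof of (a)} Take $k=1$. Since $\tau\le1$, we have $q_j\asymp\tau$ and $\mu\asymp r^{m-1}\tau^m=\nu$. By \eqref{var} and \eqref{sums},
\[
\operatorname{Var}T\le C\mu+C\sum_{l=1}^{m-1}\tau^{2m-l}r^{2m-2-l}\log r\le C\mu+C\mu^2\frac{\log N}N .
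\]
By \eqref{V}, $\eta\le CNg(r)$. Now \eqref{good} gives \eqref{lower}. If $Ng(r)$ is so small that $\eta\le1/2$, the Cauchy--Schwarz inequality gives
\[
\Pr\{T'\ge1\}\ge\frac{(\E T')^2}{\E T^2}\ge\frac{c\mu^2}{\mu+\mu^2}\ge c\min(\nu,1).
\]

\head{6) Proof of (b)} Take $\tau=\epsilon\log N$, with $\epsilon$ to be fixed. Since $g(r)\le C/r$, both quantities in \eqref{V} are at most $C_1\tau$. With $k=\lceil2C_1\tau/\Delta\rceil$, Chebyshev's inequality gives $\eta\le C/\tau\to0$. Since $np_j\asymp k\asymp\tau$,
\[
\prod_jq_j\ge\prod_j\Big(\frac{np_j}k\Big)^k\exp(-2np_j)\ge\exp(-C_2\tau),
\]
where $C_2$ does not depend on $\epsilon$. Choose $\epsilon=1/(4C_2)$. Then $\mu\ge|\mathcal D|N^{-1/4}\to\infty$, because $m\ge2$. Each bracket in \eqref{var} is at most $C\tau^m/D$. By \eqref{sums},
\[
\frac{\operatorname{Var}T}{\mu^2}\le\frac1\mu+\frac{CN^{1/2}\tau^m\log r}{r}\to0 .
\]
So \eqref{good} proves (b) with $C_0=1/\epsilon$.

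\section{PROOF OF THE ASYMPTOTIC FORMULA IN THEOREM 2}

\head{1) Rescaling} By Theorem 1, polar coordinates and the substitution $r=N/\tau$,
\begin{equation}\label{polar}
\E K_N=\frac1N\sum_{|S|=m}\int_{\mathbb S^{m-1}}\int_0^{N/r_0}r^{m+1}\,\E Q_S(r\theta)\,d\tau\,d\theta .
\end{equation}
By \eqref{dom} and Property 2, the integrand is at most $C\exp(-c\tau)$. Call $S$ \emph{separated} if its indices differ pairwise by at least $m$. Only a fraction $O(1/N)$ of the sets are not separated. It therefore suffices to find the limit of the integrand for fixed $\tau$ and $\theta$, along an arbitrary sequence of separated sets.

Use the rescaled regressors \eqref{xi}, and write $\xi_i=(t_i,y_i)$ with $t_i=rX_i^T\theta$. For $\xi=(t,y)$ and $e=v+t$ define
\[
\Gamma(\xi,v)=\big(\psi(e)\xi,\ \psi'(e)\xi\xi^T,\ \psi'_+(e)\xi\xi^T\big).
\]
Since the loss is fast saturating,
\begin{equation}\label{Gam}
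\|\Gamma(\xi,v)\|\le C(1+|v|+\|y\|)^2(1+|v+t|)^{-2}.
\end{equation}
Replacing every $X_i$ by $\xi_i$ leaves $b$, the condition $H\succ0$ and the ratio $\det H/\det H_+$ unchanged. It multiplies $|\det X_S|$ by $r$. Hence
\[
Q_S(r\theta)=r^{-1}Q(\xi_S,\Sigma),\qquad\Sigma=\sum_{i\notin S}\Gamma(\xi_i,v_i).
\]
Here $Q$ is the expression \eqref{Q} with $\xi_j$ in place of $X_j$ and $t_j$ in place of $X_j^Tw$, and with the three sums over $i\notin S$ read from $\Sigma$. The function $Q$ does not depend on $N$, $r$ or $\theta$. With $t_S=(t_j)_{j\in S}$, it satisfies
\begin{equation}\label{Qb}
0\le Q(\xi_S,\Sigma)\le C|\det\xi_S|\exp(-2\beta\|t_S\|_1).
\end{equation}

The map $H\mapsto\det H\,\mathbf 1\{H\succ0\}$ is continuous on symmetric matrices. So $Q$ is continuous wherever $\xi_S$ is invertible and $\|b\|_\infty\ne\psi_*$. For each fixed $\Sigma$ the exceptional matrices $\xi_S$ form a Lebesgue null set, because $b$ is homogeneous of degree $-1$ in $\xi_S$.

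For separated $S$, the rows of $\xi_S=[t_S,Y]$ are independent. The matrix $Y$ is an $m\times(m-1)$ standard Gaussian matrix independent of $t_S$. Thus
\begin{equation}\label{cond}
r^{m+1}\E Q_S(r\theta)=\int_{\R^m}\prod_{j\in S}\phi(t_j/r)\ \E\big[Q([t_S,Y],\Sigma)\mid t_S\big]\,dt_S .
\end{equation}

\head{2) The limit of $\Sigma$} Take a Poisson process of points $(t,y,v)\in\R\times\R^{m-1}\times\R$ with intensity
\[
\frac{\tau}{\sqrt{2\pi}}\,dt\otimes\mathcal N(0,I_{m-1})\otimes p(v)\,dv,
\]
and let $\Sigma_\tau$ be the sum of $\Gamma$ over its points. By \eqref{Gam}, the sum converges absolutely almost surely, and $\E\|\Sigma_\tau\|\le C\tau$. We show that, given any fixed value of $t_S$, the pair $(Y,\Sigma)$ converges in law to $(Y,\Sigma_\tau)$ with independent components. Near and far indices are defined as in Lemma 1.

There are boundedly many near indices. For each of them, Property 3 shows that $X_i^T\theta$ has conditional variance at least $c$ given $t_S$, and that $y_i$ is conditionally bounded in probability. Hence $|t_i|\to\infty$ in probability. By \eqref{Gam}, the near terms tend to zero in probability.

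The far terms are independent of $X_S$. Those with $|t_i|>L$ have expected total norm at most $\tau\int_{|t|>L}\E\|\Gamma((t,y),v)\|\,dt$. This tends to zero as $L\to\infty$, uniformly in $N$, and the same bound holds for $\Sigma_\tau$. We may therefore keep only the terms with $|t_i|\le L$.

Fix a real linear functional $\alpha$, and for far $i$ put
\[
U_i=\exp\big(\mathrm i\,\alpha(\Gamma(\xi_i,v_i))\,\mathbf 1\{|t_i|\le L\}\big).
\]
By Property 3, $\E|U_i-1|=O(1/r)$, and $\E[|U_i-1||U_j-1|]=O(1/r^2)$ for $i\ne j$. Let $P_i$ be the product of $U_j$ over far $j<i$, and $P_i'$ the product over far $j\le i-m$. Then $P_i'$ is independent of $U_i$, and $|P_i-P_i'|$ is at most the sum of $|U_j-1|$ over far $j$ with $i-m<j<i$. Consequently
\[
|\E[P_iU_i]-\E P_i\,\E U_i|=\big|\E[(P_i-P_i')(U_i-1)]-\E[P_i-P_i']\,\E[U_i-1]\big|=O(1/r^2).
\]
Summing over $i$ gives $\E\prod_iU_i=\prod_i\E U_i+O(N/r^2)$. Moreover,
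\[
\E U_i=1+\frac1r\int_{-L}^L\phi(t/r)\,\E\big[\exp\big(\mathrm i\,\alpha(\Gamma((t,y),v))\big)-1\big]\,dt .
\]
There are $\tau r-O(1)$ far indices. So the product converges to the characteristic function of the truncated Poisson sum, as required.

\head{3) Conclusion} By Fubini's theorem, for almost every $t_S$ the function $Q$ is almost surely continuous at $([t_S,Y],\Sigma_\tau)$. The bound \eqref{Qb} gives uniform integrability for fixed $t_S$, and domination in $t_S$. Hence \eqref{cond} converges to
\[
q(\tau)=(2\pi)^{-m/2}\int_{\R^m}\E\,Q([t_S,Y],\Sigma_\tau)\,dt_S\le C\exp(-c\tau).
\]
Dominated convergence in \eqref{polar} now gives $\E K_N/N^{m-1}\to\Lambda$, where
\begin{equation}\label{Lambda}
\Lambda=\frac{|\mathbb S^{m-1}|}{m!}\int_0^\infty q(\tau)\,d\tau<\infty
\end{equation}
and $|\mathbb S^{m-1}|$ is the area of the unit sphere, with $|\mathbb S^0|=2$. Finally, $\Sigma_\tau\to0$ in probability as $\tau\downarrow0$. By Fatou's lemma,
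\[
\liminf_{\tau\downarrow0}q(\tau)\ge(2\pi)^{-m/2}\int_{\R^m}\E\big|\det[t_S,Y]\big|\prod_{j\in S}p(-t_j)\,dt_S>0 .
\]
Hence $\Lambda>0$.

\begin{thebibliography}{99}

\bibitem{liu} W. Liu, P. P. Pokharel, and J. C. Pr\'incipe, ``Correntropy: Properties and applications in non-Gaussian signal processing,'' \emph{IEEE Trans. Signal Process.}, vol. 55, no. 11, 2007.

\bibitem{feng} Y. Feng, X. Huang, L. Shi, Y. Yang, and J. A. K. Suykens, ``Learning with the maximum correntropy criterion induced losses for regression,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.

\bibitem{bako} L. Bako, ``Robustness analysis of a maximum correntropy framework for linear regression,'' \emph{Automatica}, vol. 87, 2018. arXiv:1703.04829.

\bibitem{chen} B. Chen, L. Xing, B. Xu, H. Zhao, N. Zheng, and J. C. Pr\'incipe, ``Kernel risk-sensitive loss: Definition, properties and application to robust adaptive filtering,'' arXiv:1608.00441, 2016.

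\bibitem{loh} P.-L. Loh, ``Statistical consistency and asymptotic normality for high-dimensional robust M-estimators,'' \emph{Ann. Statist.}, vol. 45, no. 2, 2017.

\bibitem{mbm} S. Mei, Y. Bai, and A. Montanari, ``The landscape of empirical risk for nonconvex losses,'' \emph{Ann. Statist.}, vol. 46, no. 6A, 2018.

\bibitem{zhang} R. Zhang, Y. Mei, J. Shi, and H. Xu, ``Robustness and tractability for non-convex M-estimators,'' \emph{Statistica Sinica}, vol. 32, 2022.

\bibitem{reeds} J. A. Reeds, ``Asymptotic number of roots of Cauchy location likelihood equations,'' \emph{Ann. Statist.}, vol. 13, no. 2, 1985.

\bibitem{aw} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{grs} B. Geshkovski, P. Rigollet, and Y. Sun, ``On the number of modes of Gaussian kernel density estimators,'' arXiv preprint, 2024.

\bibitem{mbb} A. Maillard, G. Ben Arous, and G. Biroli, ``Landscape complexity for the empirical risk of generalized linear models,'' in \emph{Proc. Mathematical and Scientific Machine Learning}, 2020.

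\bibitem{aeh} C. Am\'endola, A. Engstr\"om, and C. Haase, ``Maximum number of modes of Gaussian mixtures,'' \emph{Information and Inference}, vol. 9, no. 3, 2020.

\bibitem{rl} P. J. Rousseeuw and A. M. Leroy, \emph{Robust Regression and Outlier Detection}. Wiley, 1987.

\bibitem{eg} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992, Sec. 3.3.

\end{thebibliography}

\end{document}
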